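# Minimax efficiency of big blocks and hybrid estimators with arbitrary linear summaries for stationary Gaussian series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The big blocks and hybrid likelihoods of Caragea and Smith capture dependence between blocks of observations through the block means. We study how much can be gained by replacing the means with $r$ arbitrary linear summaries per block, which may vary between blocks but must be chosen before the model. The setting is a zero-mean stationary Gaussian series with a positive continuous spectral density, cut into a growing number of consecutive blocks of length $K$. Efficiency is a ratio of Fisher or sandwich informations, taken in the worst case over one-parameter models through the true spectrum.

Block means have worst-case efficiency zero for $K\ge2$. We prove that, as $K\to\infty$, the best attainable value is $(1+o(1))/(4K)$ for $r=1$ and $(1+o(1))/K$ for $r=2$. A big blocks likelihood with sinusoidal weights attains these values, and no estimating function of hybrid type improves the constants. For large fixed $r$, the best value falls short of $r/K$ by an amount of exact order $(\log r)/K$. For white noise on a square lattice, with one summary per $K\times K$ block and $K$ even, it lies between $1/(8K^2)$ and $1/(3K^2)$.

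*AMS subject classification:* 62M10; 62M15; 62M30; 62K05

*Keywords:* Approximate likelihood; Block summaries; Information sandwich; Minimax design; Temporal aggregation

## 1. Introduction

Consider $N$ consecutive observations of a zero-mean stationary Gaussian series with

$$\operatorname{Cov}(X_j,X_k)=\frac1{2\pi}\int_{-\pi}^{\pi}f_\theta(\omega)e^{-i(k-j)\omega}\,d\omega. \tag{1}$$

For large $N$, the likelihood of such a model, or of its spatial analogue, is often replaced by a cheaper surrogate. Vecchia [19] truncates the conditioning sets, and Eidsvik et al. [10] multiply the likelihoods of neighboring pairs of blocks. Stein [16] compares independent blocks with low rank approximations, and Alegría [1] examines the choice of block size.

Caragea and Smith [7,8] divide the data into $B$ blocks of size $K$ and study three surrogates:

1. The *big blocks* likelihood is the joint density of the block means.
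2. The *small blocks* likelihood is the product of the densities of the blocks.
3. The *hybrid* likelihood multiplies the first by the conditional density of each block given its mean.

For first-order autoregressions they find the first inefficient and recommend the third. They point out that the mean could be replaced by a single observation or a partial average, but leave these options aside because each needs a separate calculation.

We treat all such options at once. A *design* assigns to each block at most $r$ linear summaries, with arbitrary weights. We ask what efficiency a design can guarantee over all models. This is the relevant question when summaries are stored or transmitted before anyone has decided which model to fit.

Related questions have been studied in several fields. Palm and Nijman [13] examine the loss of identifiability and information under temporal aggregation. Tegmark et al. [17] optimize linear compression for a specified Gaussian model, and Cazelles and Tobar [9] give a formula for the information lost under a given projection.

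Ariananda and Leus [2] and Romero et al. [14] determine when blockwise linear measurements identify a stationary covariance. The use of randomization to prevent aliasing goes back to Shapiro and Silverman [15], and block sums with random signs are used by Tropp et al. [18]. For independent vectors with unstructured covariance, Azizyan et al. [3] show that random projection from dimension $K$ to dimension $r$ reduces the effective sample size by a factor of order $r^2/K^2$. To our knowledge, earlier work gives neither a blockwise design with efficiency of order $1/K$ over all stationary models through a given spectrum, nor a matching bound.

Our results hold at every positive continuous spectral density $f$, with $B\to\infty$ first and then $K\to\infty$. The natural benchmark is $r/K$, the efficiency obtained by ignoring the block constraint and keeping the first $rB$ observations.

- For $r=1$ and $r=2$, the best guaranteed efficiency is $(1+o(1))r^2/(4K)$. It is attained by a big blocks likelihood whose weights do not depend on $f$.
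- Adding arbitrary functions of the individual blocks, as the hybrid does, cannot improve these constants.
- For large fixed $r$, the shortfall from $r/K$ has exact order $(\log r)/K$.

The constant $1/4$ is a product of two halves. A real weight vector divides its energy equally between the frequencies $\omega$ and $-\omega$. Also, a block shifted by an odd multiple of $K/2$ is split between two other blocks. We show that no design avoids the combined loss.

Section 2 develops the tools, and Section 3 states and proves the results for time series. Section 4 gives bounds for the square lattice. Section 5 discusses what remains open.

Two features of the criterion should be kept in mind. Efficiencies are ratios of informations, and we do not study the convergence of particular roots of estimating equations. The least favorable models depend on $K$ and involve lags spanning several blocks, so our bounds are compatible with the high hybrid efficiencies reported in [8] for a fixed autoregression.

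## 2. The "averaging method"

We first express information through quadratic forms (Section 2.1). Averaging over designs then gives constructions (Section 2.2), and averaging over models gives bounds that hold for every design (Section 2.3). The latter are evaluated using an inequality for autocorrelations (Section 2.4).

### 2.1. Information and efficiency

Integrals over the circle are taken with respect to $d\omega/2\pi$, and a function is identified with its Fourier coefficients. We write $\|\cdot\|$ for the $L^2$, $\ell^2$ or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a sequence $\gamma$, put

$$T(\gamma)=(\gamma_{k-j})_{j,k\in\mathbb Z},\qquad T_m(\gamma)=(\gamma_{mK+k-j})_{0\le j,k<K}.$$

Thus $T_m(\gamma)$ is block $(b,b+m)$ of $T(\gamma)$. The shift $S$ acts by $(Sx)_j=x_{j-1}$. Finite vectors and matrices are extended by zeros when necessary.

Let $X^{(b)}=(X_{bK},\dots,X_{bK+K-1})^T$. A design is a sequence $(H_b)_{b\ge0}$ of real matrices with $K$ rows and at most $r$ columns. Without loss of generality, the columns of each $H_b$ are orthonormal. The summaries are $Y_b=H_b^TX^{(b)}$. Put $\Pi_b=H_bH_b^T$, and let $H$ and $\Pi$ be the block diagonal matrices formed from $H_b$ and $\Pi_b$ for $0\le b<B$.

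Throughout, $f$ is even, continuous and strictly positive. A *direction* is a nonzero, real, even, continuous function $g$. It defines the model $f_\theta=f(1+\theta g)$ near $\theta=0$. A general smooth model has the same information as this one, with $g=\partial_\theta\log f_\theta$. The full sample of size $N=BK$ has Fisher information asymptotic to $N\|g\|^2/2$ [20].

Let $U$ be the full score at $\theta=0$, and let $J_B(f,g)$ be the Fisher information in $(Y_0,\dots,Y_{B-1})$. An estimating function is of *hybrid type* if its value at $\theta=0$ has the form

$$\Psi=\psi(Y_0,\dots,Y_{B-1})+\sum_{b=0}^{B-1}\psi_b(X^{(b)}), \tag{2}$$

with square integrable terms. All three scores described in Section 1 have this form. The sandwich information of a regular unbiased estimating function is $\operatorname{Cov}(\Psi,U)^2/\operatorname{Var}\Psi$. Let $J_B^+(f,g)$ be the supremum of this ratio over (2).

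Define the efficiencies

$$\mathcal E(f,g)=\liminf_{B\to\infty}\frac{2J_B(f,g)}{BK\|g\|^2},\qquad 
\mathcal E^+(f,g)=\liminf_{B\to\infty}\frac{2J_B^+(f,g)}{BK\|g\|^2},$$

and the best guarantees

$$v_K(f,r)=\sup_{\text{designs}}\inf_g\mathcal E(f,g),\qquad 
v_K^+(f,r)=\sup_{\text{designs}}\inf_g\mathcal E^+(f,g).$$

Clearly $v_K\le v_K^+$.

**Lemma 1.** *Both $J_B$ and $J_B^+$ have the form*

$$\sup_A\frac{\{\operatorname{tr}AT(fg)\}^2}{2\operatorname{tr}\{AT(f)AT(f)\}}. \tag{3}$$

*For $J_B$, the supremum is over nonzero symmetric $N\times N$ matrices with $A=\Pi A\Pi$. For $J_B^+$, any symmetric block diagonal matrix may be added. Consequently:*

(i) *If $f_1\le f$ and $f_1g_1=fg$, then $J_B(f,g)\le J_B(f_1,g_1)$, and likewise for $J_B^+$.*

(ii) *If $f$ is constant, then $J_B(f,g)=\frac12\|\Pi T(g)\Pi\|^2$.*

*Proof.* The Fisher information $J_B$ is the supremum of the sandwich ratio over functions of the summaries alone. Project each term of (2) onto the second Wiener chaos [11]. A function of a Gaussian vector projects to a centered quadratic form in the same vector. Since $U$ belongs to this chaos, the projection preserves $\operatorname{Cov}(\Psi,U)$ and does not increase $\operatorname{Var}\Psi$. The moment formulas for quadratic forms give (3).

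The denominator of (3) is monotone in $T(f)$, because products of two positive semidefinite matrices have nonnegative trace. This proves (i). Part (ii) follows from the Cauchy–Schwarz inequality. ∎

### 2.2. Averaging over designs

**Lemma 2.** *Let $\omega$ be a random frequency and $\Pi_*$ a random real orthogonal projection of size $K$ and rank at most $r$. Put $C_\omega=\mathrm E[\Pi_*\mid\omega]$. There is a deterministic design, built from realizations $(\omega_b,\Pi_b)$ of this pair, such that for every direction $g$, with $T_m=T_m(g)$,*

$$K\mathcal E(1,g)\|g\|^2=\mathrm E\|\Pi_*T_0\Pi_*\|^2+\sum_{m\ne0}\mathrm E\operatorname{tr}(C_\omega T_mC_\omega T_m^T), \tag{4}$$

$$\lim_{B\to\infty}B^{-1}\|T(g)H\|^2=\mathrm E\operatorname{tr}\{\Pi_*T_0(g^2)\}. \tag{5}$$

*Proof.* Group the blocks into consecutive runs of lengths $1,2,3,\dots$. Draw an independent frequency for each run. Given that frequency, draw the projections in the run independently from the conditional law of $\Pi_*$.

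First let $g$ be a trigonometric polynomial. In

$$\|\Pi T(g)\Pi\|^2=\sum_{0\le b,\,b+m<B}\operatorname{tr}(\Pi_bT_m\Pi_{b+m}T_m^T),$$

pairs from different runs and the last incomplete run contribute $O(\sqrt B)$. The contributions of complete runs are independent. That of the $n$th run is $O(n)$, and its mean is $n$ times the right side of (4), plus $O(1)$. Since $\sum n^2/n^4<\infty$, Kolmogorov's strong law gives (4) almost surely. The same argument gives (5).

Choose a realization for which both limits hold for all even trigonometric polynomials with rational coefficients. The normalized sums and their proposed limits are squares of seminorms in $g$, each bounded by $K\|g\|^2$. The limits therefore extend to every direction. ∎

### 2.3. Averaging over models

For a real positive semidefinite $K\times K$ matrix $C$ and a real sequence $\gamma$, define

$$\Phi(C,\gamma)=\sum_m\operatorname{tr}\{CT_m(\gamma)CT_m(\gamma)^T\}.$$

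The next lemma reduces an arbitrary sequence of weights to a single matrix.

**Lemma 3.** *Let $f$ be a positive trigonometric polynomial of degree $q<K$. Let $F$ project onto the last $q$ of the $K$ coordinates, and let $\mathcal C$ be the set of real symmetric matrices*

$$C=C'+F,\qquad 0\le C'\le I-F,\qquad \operatorname{tr}C'\le r.$$

*For any finite family of nonzero real sequences $\gamma^\nu$ supported in $[-K,K]$,*

$$Kv_K^+(f,r)\le\max_{C\in\mathcal C}\frac{\sum_\nu\Phi(C,\gamma^\nu)}{\sum_\nu\|\gamma^\nu\|^2}. \tag{6}$$

*Proof.* Fix a design and put $v=\inf_g\mathcal E^+(f,g)$. By the Fejér–Riesz theorem, we may write $X=L\xi$, where $\xi$ is standard white noise and $L$ is a causal moving average operator of order $q$. Each summary in block $b$ is a linear form in the innovations of that block and the last $q$ innovations of block $b-1$.

Restrict these forms to the first $K-q$ sites of block $b$, and let $\Pi_b'$ project onto the span of the restrictions. Put $\widehat\Pi_b=\Pi_b'+F$ for $0\le b<B$ and $\widehat\Pi_{-1}=F$. Set all other $\widehat\Pi_b$ to zero, and let $\widehat\Pi$ be their direct sum. Every summary is then a function of $\widehat\Pi\xi$.

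For $A$ admissible in (3), the matrix $M=L^TAL$ is the sum of a block tridiagonal matrix and a matrix $M_1=\widehat\Pi M_1\widehat\Pi$. Hence the part $M^\circ$ of $M$ outside the three central block diagonals satisfies $M^\circ=\widehat\Pi M^\circ\widehat\Pi$. If $g_k=0$ for $|k|<2K$, then

$$|\operatorname{tr}AT(fg)|=|\operatorname{tr}M^\circ T(g)|\le\|M\|\,\|\widehat\Pi T(g)\widehat\Pi\|.$$

The denominator of (3) is $2\|M\|^2$, so

$$J_B^+(f,g)\le\tfrac12\|\widehat\Pi T(g)\widehat\Pi\|^2. \tag{7}$$

For a member $\gamma$ of the family, put $\gamma^{[l]}_k=\gamma_{k-lK}$. When $|l|\ge3$, we may apply (7) to $g_k=\gamma^{[l]}_k+\gamma^{[l]}_{-k}$. Its two terms occupy different block diagonals, which gives

$$\liminf_{B\to\infty}B^{-1}\|\widehat\Pi T(\gamma^{[l]})\widehat\Pi\|^2\ge Kv\|\gamma\|^2. \tag{8}$$

Now take $l=l_2-l_1$, with $l_1,l_2$ independent and uniform on $\{0,\dots,n-1\}$. Put $C_b=n^{-1}\sum_{j=0}^{n-1}\widehat\Pi_{b+j}$. Changing the summation index from $b$ to $b+l_1$ shows that

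$$\mathrm E\|\widehat\Pi T(\gamma^{[l]})\widehat\Pi\|^2
=\sum_b\sum_{|m|\le1}\operatorname{tr}\{C_bT_m(\gamma)C_{b+m}T_m(\gamma)^T\}.$$

We have $\|C_{b+1}-C_b\|_{\rm op}\le1/n$. By convexity, all but $O(n)$ of the nonzero $C_b$ belong to $\mathcal C$. Also, $\Pr(|l|\le2)\le5/n$, and these values of $l$ contribute nonnegative terms. Summing over the family and using (8), we obtain

$$(1-5/n)Kv\sum_\nu\|\gamma^\nu\|^2\le\max_{C\in\mathcal C}\sum_\nu\Phi(C,\gamma^\nu)+O(1/n).$$

Letting $n\to\infty$ completes the proof. ∎

### 2.4. An inequality for autocorrelations

For a real sequence $w$, put $R_w(n)=\sum_jw_jw_{j+n}$. At $\kappa=K/2$, part (ii) below is the simplest case of an inequality of Boas and Kac [6]. We need a joint bound on two lags that remains nearly sharp for nearby $\kappa$.

**Lemma 4.** (i) *If $D$ is a finitely supported positive semidefinite Hermitian matrix and $w_j=D_{jj}^{1/2}$, then*

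$$\operatorname{tr}(DS^nDS^{-n})\le R_w(n)^2.$$

(ii) *If $w$ is supported in $\{0,\dots,K-1\}$ and $\kappa$ is an integer with $0\le\kappa\le K/2$, then*

$$R_w(\kappa)^2+R_w(K-\kappa)^2\le\left(\frac12+\frac{K-2\kappa}{\kappa+1}\right)\|w\|^4.$$

*Proof.* The trace in (i) is $\sum_{j,k}D_{jk}D_{k-n,j-n}$, and $|D_{jk}|\le w_jw_k$.

For (ii), assume $\|w\|=1$. Put $\delta=K-2\kappa$ and $\mu[a,b)=\sum_{a\le j<b}w_j^2$. For an integer $0\le a\le\kappa$, write

$$\begin{aligned}
R_w(\kappa)&=\sum_{0\le j<a}w_jw_{j+\kappa}+\sum_{a\le j<\kappa+\delta}w_{j+\kappa}w_j,\\
R_w(K-\kappa)&=\sum_{0\le j<a}w_jw_{j+\kappa+\delta}+\sum_{a\le j<\kappa}w_{j+\kappa+\delta}w_j.
\end{aligned}$$

In each line, the first factors have distinct indices outside $[a,a+\kappa)$. With $x=\mu[a,a+\kappa)$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}
R_w(\kappa)^2&\le(1-x)\{\mu[\kappa,\kappa+a)+\mu[a,\kappa+\delta)\},\\
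R_w(K-\kappa)^2&\le(1-x)\{\mu[\kappa+\delta,\kappa+\delta+a)+\mu[a,\kappa)\}.
\end{aligned}$$

The right sides add up to

$$(1-x)\{2x+\mu[a+\kappa,a+\kappa+\delta)\}\le\tfrac12+\mu[a+\kappa,a+\kappa+\delta).$$

The average of the last term over $a=0,\dots,\kappa$ is at most $\delta/(\kappa+1)$. ∎

## 3. Applications of the averaging method to stationary time series

### 3.1. Block means and other simple designs

Designs that repeat too quickly guarantee nothing. The proof is a dimension count of the kind used in covariance sampling [2,14].

**Proposition 1.** *Suppose that $H_{b+p}=H_b$ for all $b$, where $pr^2<K$. For every $f$ there is a direction $g$ such that $J_B^+(f,g)=0$ for all $B$.*

*Proof.* The even sequences $\gamma$ supported on $K\le|k|<nK$ form a space of dimension $(n-1)K$. The conditions

$$H_b^TT_m(\gamma)H_{b+m}=0,\qquad 0\le b<p,\quad 1\le m\le n,$$

impose at most $pnr^2\le n(K-1)$ linear equations. For $n>K$ there is a nonzero solution. With $g=\gamma/f$, the numerator of (3) vanishes for every admissible $A$. ∎

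For $K\ge2$, this covers the block mean, a fixed observation in each block, and a fixed partial average.

Independent random signs remove the periodicity but remain inefficient. For them $C_\omega=I/K$, and $\mathrm E\|\Pi_*T_0\Pi_*\|^2=2\|T_0\|^2/K^2$ whenever $g_0=0$. For such directions, (4) gives $\mathcal E(1,g)\le2/K^2$.

### 3.2. Big blocks estimator with sinusoidal weights

Our weights are local sinusoids, as in complex demodulation [5]. Their frequency is held fixed over long runs of blocks and varies between runs. Define $c_1=1/4$ and, for integers $t\ge1$,

$$c_{2t}=2t-4\int_{-1/2}^{1/2}|x|\frac{\sin^2(\pi tx)}{\sin^2(\pi x)}\,dx. \tag{9}$$

Then $c_2=1$. Since $\sin^{-2}(\pi x)-(\pi x)^{-2}$ is bounded on the interval of integration,

$$c_{2t}=2t-\frac4{\pi^2}\log t+O(1).$$

**Theorem 1.** *Let $r$ be $1$ or even. For each $K\ge r$ there is a design, depending only on $K$ and $r$, with the following properties for every positive continuous $f$.*

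(a) $\displaystyle\liminf_{K\to\infty}K\inf_g\mathcal E(f,g)\ge c_r.$

(b) *For each fixed direction, $\liminf_{K\to\infty}K\mathcal E(f,g)\ge r$. This bound is uniform over the directions in any fixed finite-dimensional space.*

(c) *If $r=1$, then for every $K$ and every direction,*

$$\mathcal E(f,g)\ge\frac1{4K}\left(\frac{\min f}{\max f}\right)^2.$$

*Proof.* Put $t=1$ if $r=1$, and $t=r/2$ otherwise.

*Step 1: an average over frequencies.* Let $z_\omega=(e^{ij\omega})_{0\le j<K}$ and

$$A_\omega=K^{-1}\sum_{l=0}^{t-1}z_{\omega+2\pi l/K}\,z_{\omega+2\pi l/K}^*.$$

This is a complex orthogonal projection. Its entries are $K^{-1}e^{i\omega(j-k)}d(j-k)$, where $d(n)=\sum_{l=0}^{t-1}e^{2\pi iln/K}$. Put

$$s(n)=K^{-2}\sum_{0\le j,k<n}|d(j-k)|^2.$$

Expand the trace below and integrate over $\omega$. Only products of entries from the same diagonal of $T_m=T_m(g)$ survive, so

$$\int\operatorname{tr}(A_\omega T_mA_\omega T_m^T)=\sum_{|\kappa|<K}s(K-|\kappa|)\,g_{mK+\kappa}^2. \tag{10}$$

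After summation over $m$, a lag congruent to $\kappa\in\{0,\dots,K-1\}$ receives the weight $s(\kappa)+s(K-\kappa)$.

By Parseval's identity, $s(K)=t$. Rotating an arc of $\mathbb Z/K\mathbb Z$ by $n$ moves at most $|n|$ points outside it. Hence

$$s(\kappa)+s(K-\kappa)\ge t-\frac2{K^2}\sum_{-K/2<n\le K/2}|n|\,|d(n)|^2=\frac{c_{2t}}2+o(1), \tag{11}$$

uniformly in $\kappa$. For $t=1$ we have $s(n)=n^2/K^2$, and the left side is at least $1/2$ for every $K$.

Put $V_\omega=A_\omega+\overline{A_\omega}$, which is real. Discarding two nonnegative cross terms gives

$$\operatorname{tr}(V_\omega T_mV_\omega T_m^T)\ge2\operatorname{tr}(A_\omega T_mA_\omega T_m^T). \tag{12}$$

*Step 2: one summary at white noise.* Let $\omega$ be uniform. Given $\omega$, choose the vector $(\cos j\omega)_{0\le j<K}$ with probability $K^{-1}\sum_j\cos^2j\omega$, and otherwise choose $(\sin j\omega)_{0\le j<K}$. Let $\Pi_*$ project onto the chosen vector. Then $C_\omega=V_\omega/2$. Take the design supplied by Lemma 2.

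By (12), the term indexed by $m\ne0$ in (4) is at least half of (10). For $m=0$, Jensen's inequality gives

$$\mathrm E\|\Pi_*T_0\Pi_*\|^2\ge\int(\operatorname{tr}C_\omega T_0)^2=\sum_{|\kappa|<K}(1-|\kappa|/K)^2g_\kappa^2, \tag{13}$$

which is the whole of (10). Each $g_k^2$ therefore receives weight at least $1/4$, and $K\mathcal E(1,g)\ge1/4$.

Lemma 1, applied to $f\le\max f$, now proves (c). Inequality (13) proves (b) at $f=1$. The right side of (5) equals $\|g\|^2$ for this design.

*Step 3: an even number of summaries at white noise.* Let $\Pi_*$ project onto the range of $V_\omega$. This is the span of the sines and cosines at the $t$ frequencies $\omega+2\pi l/K$. Put $\lambda(\omega)=\|V_\omega\|_{\rm op}\in[1,2]$, and give $\omega$ the density $\lambda^2/Z$, where $Z=\int\lambda^2$.

Since $\Pi_*\ge V_\omega/\lambda(\omega)$, every term of (4) is at least $2/Z$ times (10).

To estimate $Z$, let $\rho$ be the distance from $\omega$ to $\pi\mathbb Z$. The nonzero eigenvalues of $V_\omega$ are those of the Gram matrix of the $2t$ vectors $K^{-1/2}z_{\pm(\omega+2\pi l/K)}$. Vectors with the same sign are orthonormal. If $\rho\ge4\pi t/K$, the geometric series formula bounds inner products between opposite signs by $\pi/(K\rho)$. The eigenvalues then differ from $1$ by at most $\pi t/(K\rho)\le1/4$.

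Dominated convergence gives $Z\to1$, so (11) proves (a) at $f=1$. The term $m=0$ proves (b) there, because $s(K-|\kappa|)\to t$ for fixed $\kappa$. In Steps 2 and 3, the uniformity in (b) follows because Fourier tails are uniformly small on the unit sphere of a finite-dimensional space.

We also need a bound on (5). When $\rho\ge4\pi t/K$, we have $\Pi_*\le2V_\omega$. The remaining frequencies have normalized measure at most $8t/K$, and there we use $\Pi_*\le I$. The density of $\omega$ is at most $4$, and $\int V_\omega=(2t/K)I$. Thus, for both designs,

$$\lim_{B\to\infty}B^{-1}\|T(g)H\|^2\le24r\|g\|^2. \tag{14}$$

*Step 4: concentration in frequency.* Let $h$ be a unit vector in the range of $\Pi_b$. Within the block, it is a combination of $2t$ exponentials. For each step size $n$, it therefore satisfies a recurrence

$$\sum_{k=0}^{2t}a_kh_{j+kn}=0,\qquad |a_0|=1,\quad |a_k|\le4^t,$$

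whenever the indices lie in the block. For any $j$, at least $\lfloor(K-1)/(4t)\rfloor$ nonzero step sizes are available. Applying Cauchy–Schwarz and averaging over them gives $\max_jh_j^2=O(1/K)$, with a constant depending only on $t$.

Put

$$\chi(x)=\prod_{l=0}^{t-1}\{\cos x-\cos(\omega_b+2\pi l/K)\}.$$

The vector $T(\chi)h$ vanishes except within $t$ sites of the ends of the block. Hence $\|T(\chi)h\|=O(K^{-1/2})$.

Let $\varphi$ be even and continuous, and let $\varepsilon>0$. Since $\varphi$ is a uniformly continuous function of $\cos x$, there is a constant $C_\varepsilon$ such that, for all large $K$ and all $x$ and $b$,

$$|\varphi(x)-\varphi(\omega_b)|\le\varepsilon+C_\varepsilon|\chi(x)|.$$

Parseval's identity now shows that $\|T(\varphi)h-\varphi(\omega_b)h\|\to0$, uniformly in $b$ and $h$.

Let $\Lambda_\varphi$ be diagonal, with entries $\varphi(\omega_b)$ for the summaries in block $b$. If $\varphi$ is a trigonometric polynomial and $K$ exceeds its degree, each site receives errors from at most three blocks. Consequently,

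$$\sup_B\|T(\varphi)H-H\Lambda_\varphi\|_{\rm op}\longrightarrow0. \tag{15}$$

Uniform approximation extends (15) to every even continuous $\varphi$.

*Step 5: general spectral densities.* Take $\varphi=\sqrt f$, and put $\widetilde H=T(\varphi)H\Lambda_\varphi^{-1}$ and $G=T(g)$. By (15), $\|\widetilde H-H\|_{\rm op}\le\eta_K$, where $\eta_K\to0$ does not depend on $B$ or $g$.

The rescaled summaries $\Lambda_\varphi^{-1}H^TX$ have covariance $\Gamma=\widetilde H^T\widetilde H\le(1+\eta_K)^2I$. Its derivative in $\theta$ is $\widetilde H^TG\widetilde H$. Therefore

$$(2J_B)^{1/2}=\|\Gamma^{-1/2}\widetilde H^TG\widetilde H\Gamma^{-1/2}\|
\ge\frac{\|H^TGH\|-\eta_K(\|GH\|+\|G\widetilde H\|)}{(1+\eta_K)^2}.$$

Because $G$ commutes with $T(\varphi)$, we have $\|G\widetilde H\|\le(\max f/\min f)^{1/2}\|GH\|$. Using (14), we obtain

$$\{K\mathcal E(f,g)\}^{1/2}\ge(1+\eta_K)^{-2}\left[\{K\mathcal E(1,g)\}^{1/2}-C_{f,r}\eta_K\right]$$

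for every direction, with $C_{f,r}$ depending only on $f$ and $r$. This extends (a) and (b) to $f$. ∎

No design can improve the constant in (b) for all directions, since the scale direction $g=1$ always has $\mathcal E\le r/K$.

### 3.3. Hybrid estimator with arbitrary weights

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $r\ge1$ and every positive continuous $f$,*

$$\limsup_{K\to\infty}Kv_K^+(f,r)\le\min\left\{\frac{r^2}4,\ r-\frac{\log r}{2\pi^2}+C_0\right\}.$$

*In addition, $v_K^+(1,1)\le1/(2K)$ for every even $K$.*

*Proof.* Given $\varepsilon>0$, choose a positive even trigonometric polynomial $f_1$ with $f_1\le f\le(1+\varepsilon)f_1$. If $fg=f_1g_1$, then $\|g\|\ge\|g_1\|/(1+\varepsilon)$. Lemma 1 gives

$$v_K^+(f,r)\le(1+\varepsilon)^2v_K^+(f_1,r).$$

It therefore suffices to treat a trigonometric polynomial $f$ of fixed degree $q$. We apply Lemma 3 to two families of sequences. Throughout, $C=C'+F$ is an arbitrary member of $\mathcal C$.

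*Step 1: the bound $r^2/4$.* Fix $M\ge2$, and let $p$ be the Fejér mean of order $M-1$ of the indicator of $(0,\pi)$. Then

$$p\ge0,\qquad p(\omega)+p(-\omega)=1,\qquad \lim_{M\to\infty}\|p\|^2=\tfrac12.$$

By the Fejér–Riesz theorem, $T(p)=W^*W$, where $W$ is convolution with a complex sequence supported in $\{0,\dots,M-1\}$. Since $T(p)+T(p)^T=I$, every finite real symmetric matrix $A$ satisfies

$$\operatorname{tr}(WAW^*)=\tfrac12\operatorname{tr}A. \tag{16}$$

Let $\mathcal K$ consist of the $\lfloor\sqrt K\rfloor$ largest integers not exceeding $K/2$. Our family consists of the real and imaginary parts of the coefficient sequences $p^\kappa_k=p_{k-\kappa}$, for $\kappa\in\mathcal K$. They are supported in $[-K,K]$ for large $K$.

Put $D=WCW^*$ and $w_j=D_{jj}^{1/2}$. The matrix $C$ is real, and $W$ commutes with $S$. Thus Lemma 4(i) gives

$$\begin{aligned}
\Phi(C,\operatorname{Re}p^\kappa)+\Phi(C,\operatorname{Im}p^\kappa)
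&=\sum_m\operatorname{tr}(DS^{mK-\kappa}DS^{\kappa-mK})\\
&\le\sum_mR_w(mK-\kappa)^2.
\end{aligned} \tag{17}$$

Write $w=w'+w''$, where $w'$ is the restriction of $w$ to $[0,K-q)$. The matrix $WFW^*$ vanishes on these coordinates. By (16),

$$\|w'\|^2\le r/2,\qquad \|w\|^2\le(r+q)/2.$$

The remainder $w''$ has at most $q+M$ nonzero entries. Young's convolution inequality yields

$$\|R_w-R_{w'}\|\le2\|w''\|_1\|w\|\le(r+q)\sqrt{q+M}. \tag{18}$$

By Lemma 4(ii), uniformly for $\kappa\in\mathcal K$,

$$\sum_mR_{w'}(mK-\kappa)^2=R_{w'}(\kappa)^2+R_{w'}(K-\kappa)^2\le\frac{r^2}8+o(1).$$

The integers $mK-\kappa$ are distinct as $(m,\kappa)$ varies. Minkowski's inequality and (18) therefore bound the average of (17) over $\mathcal K$ by

$$\left\{\left(\frac{r^2}8+o(1)\right)^{1/2}+(r+q)\sqrt{\frac{q+M}{|\mathcal K|}}\right\}^2=\frac{r^2}8+o(1),$$

uniformly in $C$. Lemma 3 gives $\limsup Kv_K^+\le r^2/(8\|p\|^2)$. Now let $M\to\infty$.

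*Step 2: the logarithmic bound.* Use the $K$ unit sequences concentrated at the lags $0,\dots,K-1$. The ratio in (6) is

$$\frac1K\sum_n\operatorname{tr}(CS^nCS^{-n})=\frac1K\sum_k\Big(\sum_jC_{j,j+k}\Big)^2=K\int(P+q/K)^2,$$

where $P(\omega)=K^{-1}z_\omega^*C'z_\omega$. We have $0\le P\le1$ and $K\int P\le r$. The ratio is thus at most $K\int P^2+(2qr+q^2)/K$, and it remains to bound $K\int P^2$ for $K\ge4r$.

Let $\Omega=\{P>1/2\}$, and let $\alpha$ be its normalized measure. Then $\alpha\le2r/K\le1/2$. If $K\alpha\le r/4$, then

$$K\int P^2\le K\alpha+r/2\le3r/4,$$

which suffices. Assume from now on that $K\alpha>r/4$.

Put $Q=\int_\Omega z_\omega z_\omega^*$, so that $0\le Q\le I$. Both $Q$ and $I-Q$ dominate $Q-Q^2$. Hence

$$\begin{aligned}
r-K\int P^2\ \ge\ K\int P(1-P)
&\ge\frac K2\left\{\int_\Omega(1-P)+\int_{\Omega^c}P\right\}\\
&=\tfrac12\operatorname{tr}\{(I-C')Q+C'(I-Q)\}\\
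&\ge\tfrac12\operatorname{tr}(Q-Q^2).
\end{aligned} \tag{19}$$

For intervals, logarithmic growth of this trace is familiar from the theory of time and frequency limiting [12]. We need a lower bound for an arbitrary set. If $a_j$ are the Fourier coefficients of $1_\Omega$, then $\sum|a_j|^2=\alpha$ and

$$\operatorname{tr}(Q-Q^2)=\sum_j\min(|j|,K)|a_j|^2\ge K\sum_j(1-e^{-|j|/K})|a_j|^2. \tag{20}$$

The rearrangement inequality on the circle [4] states that, for a bounded nonnegative kernel that is nonincreasing in circular distance, its integral over $\Omega\times\Omega$ is largest, among sets of given measure, when $\Omega$ is an arc. Apply this to the Poisson kernel, with coefficients $e^{-|j|/K}$. The last expression in (20) is then smallest for an arc, for which $|a_j|=|\sin(\pi\alpha j)|/(\pi|j|)$. Using $1-e^{-x}\ge x-x^2/2$, we find

$$\operatorname{tr}(Q-Q^2)\ge\frac1{\pi^2}\left\{\sum_{1/\alpha\le j\le K}\frac{1-\cos(2\pi\alpha j)}j-1\right\}.$$

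By partial summation, the cosine terms sum to at most $\alpha/\sin(\pi\alpha)\le1/2$ in absolute value. The right side is therefore at least $\pi^{-2}\log(K\alpha)-O(1)$, with an absolute constant. Together with $K\alpha>r/4$ and (19), this proves the logarithmic bound.

*Step 3: finite $K$.* For the last assertion, take $q=0$, $r=1$ and the single unit sequence at lag $K/2$. Lemma 4 bounds the ratio in (6) by $1/2$. ∎

### 3.4. Concluding remarks regarding the two estimators

Theorems 1 and 2 give the main result. For odd $r\ge3$, we use the design with $r-1$ summaries.

**Corollary.** *Let $f$ be a positive continuous spectral density. Then*

$$\lim_{K\to\infty}Kv_K(f,1)=\lim_{K\to\infty}Kv_K^+(f,1)=\frac14,$$

$$\lim_{K\to\infty}Kv_K(f,2)=\lim_{K\to\infty}Kv_K^+(f,2)=1.$$

*There is an absolute constant $C_1$ such that, for every $r$,*

$$r-\frac4{\pi^2}\log r-C_1\le\liminf_{K\to\infty}Kv_K(f,r)\le\limsup_{K\to\infty}Kv_K^+(f,r)\le r-\frac1{2\pi^2}\log r+C_1.$$

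A second summary thus quadruples the guarantee. To first order, the within-block terms of the hybrid add nothing to it when $r\le2$.

The weights also help in the AR(1) model of [8] once the innovation variance is unknown. At autoregressive parameter $\phi=0$, the information on $\phi$ is the minimum over $a$ of the information in the direction $a+2\cos\omega$. For the full sample it is asymptotic to $N$.

For block means, a choice of $a$ cancels the diagonal of $H^TT(g)H$, and the adjacent entries equal $1/K$. The efficiency is therefore $K^{-3}$. For the design of Theorem 1, (13) gives at least $(1-1/K)^2/K$. Table 1 compares these values at the block sizes used in [8].

**Table 1.** Big blocks efficiency for $\phi$ at $\phi=0$, with unknown innovation variance and one summary per block

| Weights | $K=10$ | $K=50$ | $K=100$ |
|---|---|---|---|
| Block means (exact) | 0.001 | 0.000008 | 0.000001 |
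| Theorem 1 (lower bound) | 0.081 | 0.0192 | 0.0098 |

By Theorem 1(b), the efficiency is at least $(1-o(1))/K$ for every fixed $|\phi|<1$. Block means can still be better in a particular model. With known innovation variance and $\phi=0$, their efficiency is asymptotic to $2/K$.

## 4. Application of the averaging method to a two-dimensional lattice

Consider a zero-mean stationary Gaussian field observed on a $B\times B$ array of $K\times K$ blocks, with one summary per block. The definitions of Section 2.1 apply with $N=B^2K^2$, vector indices, and functions on the two-dimensional torus that are invariant under $\omega\mapsto-\omega$.

**Proposition 2.** *On the square lattice, for every positive continuous $f$ and every $K$,*

$$v_K(f,1)\ge\frac1{8K^2}\left(\frac{\min f}{\max f}\right)^2.$$

*For even $K$, $v_K^+(1,1)\le1/(3K^2)$.*

*Proof.* In Lemma 2, replace runs by products of two runs, and the factor $K$ by $K^2$. At $B=n(n+1)/2$, the normalized sums have variance $O(n^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along these values, and intermediate values of $B$ change the sums by $O(1/n)$.

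Use the weights of Step 2 of Theorem 1, with $\omega$ uniform on the torus, $j\omega$ read as an inner product, and $K^{-2}$ in place of $K^{-1}$. The weights in (10) factor over the two coordinates. Each $g_k^2$ receives weight at least

$$\frac12\prod_{\nu=1}^2\{x_\nu^2+(1-x_\nu)^2\}\ge\frac18,$$

where $x_\nu$ is the fractional part of $k_\nu/K$. Lemma 1 gives the first assertion.

For the second, use the proof of Lemma 3 with $q=0$ and $l_1,l_2$ uniform on $\{0,\dots,n-1\}^2$. Discarding the shifts with $\|l\|_\infty\le2$ gives (6) with $K^2$ on the left.

Take the unit sequences at $(K/2,0)$ and $(0,K/2)$, and twice the unit sequence at $(K/2,K/2)$. Their squared norms sum to $6$. Let $a,b,c,d$ be the norms of $w_j=C_{jj}^{1/2}$ on the four quadrants of a block, with $a$ and $d$ opposite. Lemma 4(i) and Cauchy–Schwarz bound the ratio in (6) by

$$\tfrac13\{(ab+cd)^2+(ac+bd)^2+4a^2d^2+4b^2c^2\}.$$

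Put $x=a^2+d^2$ and $y=b^2+c^2$, so that $x+y\le1$. The expression is at most $(2xy+x^2+y^2)/3\le1/3$. ∎

## 5. Further discussion and concluding remarks

For Gaussian time series with one or two linear summaries per block, the Corollary gives the exact first-order limit on what other conditioning choices can guarantee. It also shows that the zero guarantee of the block mean is a property of those particular weights. With suitable weights, the big blocks likelihood is asymptotically minimax among all estimating functions of hybrid type.

Theorem 2 remains true if each $\psi_b$ in (2) may depend on a fixed number of consecutive blocks. In Lemma 3, one removes more central block diagonals and discards correspondingly more values of $l$. Combining the summaries with local likelihoods of bounded range, such as those of [10,19], therefore cannot improve the constants.

We have not determined the exact constants for $r\ge3$, the coefficient of $\log r$, or the constant for the square lattice. Nonlinear summaries, weights chosen adaptively from the data, and summaries that overlap neighboring blocks are outside the scope of our bounds.
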